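# Report: A Spectral Formula for the Sample Complexity of Learning to Rent

Claude

*Autonomous unpublished manuscript*

## 1 Problem Statement and Introduction

A skier may rent at rate 1 or buy at price 1, and does not know how long the season will last. If a predictor says whether the season will be long and errs with probability $\eta$, the best competitive ratio is $1+\Theta(\sqrt\eta)$ [1, 2]. This predictor has to be learned from past seasons, by combining members of a class whose errors may depend on one another in any way. Huang [1] proposed a PAC model for the predictors and left their combination unresolved. This report determines, up to constant factors, what the best combination achieves.

Take any class of binary predictors, apart from two degenerate cases. Suppose the skier sees $n$ independent past seasons and knows that some predictor has error at most $\eta\le 1/2$. We prove that the optimal expected competitive ratio is

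$$1+\Theta\!\left(\sqrt\eta+\frac{\lambda(n)}{n}\right),$$

with absolute constants (Theorem 1). Here $\lambda(n)$ is a one-sided version of the largest eigenvalue of the class's one-inclusion graph. Classification error is governed by the density of this graph, whereas the competitive ratio is governed by its spectrum. We prove three further results.

- **There are exactly three rates** (Theorem 2). Without noise, and as $\epsilon\to0$, ratio $1+\epsilon$ takes $\Theta(1/\epsilon)$ samples, takes $\Theta(r/\epsilon^2)$ samples, or is unattainable. The integer $r$ can be far below the VC dimension. For a ReLU network it is at most the number of parameters, whatever the depth.
- **Dependent experts** (Theorem 3). We find the worst-case rate for $N$ predictors. For $N\le n$ the ratio is $1+\Theta(\sqrt\eta+\sqrt N/n)$.
- **Other online problems** (Theorem 4). For large $n$, the upper bound in terms of $r$ extends to every online problem with finitely many possible predictions and a polynomial consistency–robustness trade-off.

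All bounds are in expectation. The general learners are not claimed to be computationally efficient.

### 1.1 Online Algorithms

A strategy is a buy time $\beta\in[0,\infty]$. On a season of length $y>0$ it pays $y$ if $y<\beta$, and $1+\beta$ otherwise. Its *excess* is

$$\frac{\text{cost}}{\min(y,1)}-1.$$

The season is *long*, with label $b=1$, if $y\ge1$. Otherwise it is *short*, with label $b=0$.

### 1.2 Predictors

Each season comes with a feature $x\in\mathcal X$. A class $\mathcal H$ is a nonempty set of predictors $h:\mathcal X\to\{0,1\}$. A distribution $\mathcal D$ of pairs $(x,y)$ has *noise at most $\eta$* if $\Pr[h(x)\ne b]\le\eta$ for some $h\in\mathcal H$. It is *noise-free* if this holds with $\eta=0$. We take all distributions to be discrete, to avoid questions of measurability.

A learner knows $\mathcal H$ and $\eta$. It sees $n$ independent samples from $\mathcal D$ and the feature of a fresh sample, and then chooses a buy time, possibly at random. Define

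$$CR_n(\mathcal H,\eta)=1+\inf_{\text{learners}}\ \sup_{\mathcal D\text{ of noise}\le\eta}\ \mathbb E[\text{excess on the fresh sample}].$$

We call $\mathcal H$ *degenerate* if it consists of the all-zero predictor alone, or of a complementary pair $\{h,1-h\}$.

## 2 Previous Approaches

### 2.1 Experts That Are Given in Advance

Purohit, Svitkina and Kumar [4] introduced the trade-off between trusting a prediction and guarding against it in ski rental. Gollapudi and Panigrahi [5] treated several experts. For one binary expert of accuracy $p$, Huang [1] derived the buy time $\sqrt{(1-p)/p}$ and the ratio $1+2\sqrt{p(1-p)}$. He also showed that randomization does not change the square root as $p\to1$.

**Status:** The order of the ratio for one expert is known. These results do not include the cost of learning which experts to trust.

### 2.2 A PAC Learner as a Black Box

Anand, Ge and Panigrahi [2] introduced the sampling model used here, under the name *learning to rent*. They turn a classifier of error $\eta$ into ratio $1+O(\sqrt\eta)$ and prove a matching lower bound for noise. With an optimal classifier for a class of VC dimension $d$, this gives $1+O(\sqrt{\eta+d/n})$, or $O(d/\epsilon^2)$ samples without noise. They obtain other bounds under Lipschitz assumptions, and [3] studies real-valued predictors.

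**Status:** We know of no earlier bound that is tight class by class. Theorem 2 shows that $d/\epsilon^2$ can be too large by a factor of $1/\epsilon$, or by a factor of $d/r$.

### 2.3 Classification and Abstention

Haussler, Littlestone and Warmuth [6] classify by orienting the one-inclusion graph. Learning with no errors, or with errors on one side only, is governed by star numbers [8]. The closest work in spirit is by Jiang [9]. It fixes a confidence threshold for answering, and describes the rate by a parameter that interpolates between the VC dimension and the star number.

**Status:** Ski rental has no fixed threshold. The buy time expresses a different confidence at each feature, the loss is unbounded, and the training data reveal season lengths as well as labels.

## 3 Concrete Findings

### 3.1 General Class Case

**Notation.** For a finite $T\subseteq\mathcal X$, the *vertices* of the one-inclusion graph are the restrictions of the predictors to $T$. There is an *edge* $(u,v)$ when $u$ and $v$ differ at exactly one point $x$, with $u(x)=1$ and $v(x)=0$. We call $u$ the long end and $v$ the short end. For nonnegative vertex weights $z$, let

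$$Q(z)=\sum_{(u,v)}z_u\min(z_u,z_v),\qquad \lambda(T)=\max_{\|z\|_2=1}Q(z),\qquad \lambda(n)=\max_{|T|\le n}\lambda(T).$$

If $\rho$ is the largest adjacency eigenvalue of the undirected graph, then $\lambda(T)\le\rho/2$. If $\mathcal H$ is closed under complement, then also $\lambda(T)\ge\rho/4$. This is because complementation reverses every edge and $(z_u+z_v)\min(z_u,z_v)\ge z_uz_v$. For other classes, the minimum in $Q$ records that only a wrong "long" prediction is expensive.

**Theorem 1.** *For every nondegenerate $\mathcal H$, every $n\ge1$ and every $\eta\in[0,1/2]$,*

$$\max\left\{\frac{\sqrt\eta}{4},\ \frac{\lambda(n)}{512\,n}\right\}\ \le\ CR_n(\mathcal H,\eta)-1\ \le\ 12\sqrt\eta+\frac{42\,\lambda(n)}{n}.$$

*The upper bound also holds for degenerate classes. It is achieved by a deterministic learner that uses only the features and labels of past seasons.*

Sections 3.3 and 3.4 prove the two bounds.

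### 3.2 Lemmas

For $\beta\in[0,1]$ define a loss

$$\ell(\beta,1)=\beta,\qquad \ell(\beta,0)=\begin{cases}1/\beta&\beta<1,\\0&\beta=1.\end{cases}$$

**Lemma 3.2.1.** *(a) The excess of $\beta\in[0,1]$ is at most $\ell(\beta,b)$.*

*(b) Suppose the season has length $\sigma\in(0,1/2]$ with probability $q$, and length 2 otherwise. Then every buy time has expected excess at least $\min\{(1-q)\sigma,\ q/(2\sigma)\}$.*

*Proof.* (a) A long season has excess $\beta$. A short season has excess 0 unless $\beta\le y<1$, and then its excess is at most $(1+\beta)/\beta-1=1/\beta$.

(b) If $\beta\le\sigma$, the short season has excess at least $1/\sigma-1\ge1/(2\sigma)$. If $\beta>\sigma$, the long season has excess at least $\min(\beta,1)\ge\sigma$. ∎

**Lemma 3.2.2.** *For every finite $T$ there are buy times $\beta_{uv}\in(0,1]$ on the edges such that every vertex $w$ satisfies*

$$\sum_{(w,v)}\ell(\beta_{wv},1)+\sum_{(u,w)}\ell(\beta_{uw},0)\le3\lambda(T).$$

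*Proof.* Write $\lambda=\lambda(T)$. If $\lambda=0$, there are no edges. Otherwise the function

$$F(z)=Q(z)+\sum_wz_w-\tfrac32\lambda\|z\|_2^2$$

attains its maximum over $z\ge0$, since $Q(z)\le\lambda\|z\|_2^2$.

At the maximizer, the right derivative in each coordinate $z_w$ is at most 0. An edge $(w,v)$ contributes at least $\min(z_w,z_v)$ to this derivative. An edge $(u,w)$ contributes $z_u$ if $z_w<z_u$, and 0 otherwise. Hence

$$1+\sum_{(w,v)}\min(z_w,z_v)+\sum_{(u,w):\,z_w<z_u}z_u\le3\lambda z_w.$$

In particular $z_w>0$. Set $\beta_{uv}=\min(1,z_v/z_u)$ and divide the inequality by $z_w$. ∎

The next lemma handles noise. It holds for any label set and any bounded loss.

**Lemma 3.2.3.** *Let all losses lie in $[0,B]$, and let $A$ be a deterministic learner defined on all training sets. Suppose that, for every $0\le m<n$ and every noise-free distribution, $A$ has expected loss at most $\alpha+\Lambda/(m+1)$ from $m$ samples. Then some randomized learner with $n$ samples has expected loss at most*

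$$2\alpha+7\Lambda/n+4B\eta$$

*on every distribution of noise at most $\eta\le1/2$.*

*Proof.* Let $I=\{t:n/2<t\le n\}$. For $S\subseteq[n]$, let $f_{S,t}$ be the rule obtained by training $A$ on the samples indexed by $S\cap[t-1]$. Let $\ell_t(S)$ be its loss on sample $t$, and let $L(S)=\sum_{t\in I}\ell_t(S)$. Define

$$\pi_t(S)\ \propto\ \exp\Big(-\sum_{j\in I,\ j<t}\ell_j(S)/B\Big).$$

The new learner picks $t\in I$ uniformly, draws $S\sim\pi_t$, and uses $f_{S,t}$. Both $\pi_t$ and $f_{S,t}$ depend only on the first $t-1$ samples. The expected loss is therefore $\mathbb E[V]/|I|$, where $V=\sum_{t\in I}\sum_S\pi_t(S)\ell_t(S)$.

The inequality $e^{-s}\le1-(1-1/e)s$ on $[0,1]$, applied in each round, gives

$$2^{-n}\sum_Se^{-L(S)/B}\le e^{-(1-1/e)V/B}.$$

Fix $h\in\mathcal H$ of error $\eta'\le\eta$. Call a sample *clean* if $h$ labels it correctly, and let $k$ be the number of other samples. On the left, keep only the $2^{n-k}$ sets of clean indices and apply Jensen's inequality. This gives

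$$(1-1/e)V\le Bk\ln2+\mathbb E_S\,L(S),\tag{1}$$

where $S$ is now a uniformly random set of clean indices.

Take expectations over the samples. Given $S$ and the set of clean indices, the clean samples are independent draws from a noise-free distribution. The size $M=|S\cap[t-1]|$ is binomial with parameters $t-1$ and $(1-\eta')/2$, and is independent of whether sample $t$ is clean. Since $\mathbb E[1/(M+1)]\le2/((1-\eta')t)$, we get

$$\mathbb E\,\ell_t(S)\le B\eta+\alpha+2\Lambda/t\le B\eta+\alpha+4\Lambda/n.$$

Also $\mathbb E[k]/|I|\le2\eta$. By (1), the expected loss is at most

$$\tfrac e{e-1}\big(\alpha+4\Lambda/n+(1+2\ln2)B\eta\big),$$

which implies the claim. ∎

**Lemma 3.2.4.** *Let $\Gamma(q)=\min\{1-q,\sqrt{q(1-q)}\}$. If $U$ is a random vertex on $T$ with $\Pr[U=u]=z_u^2$, then*

$$\sum_{x\in T}\mathbb E\,\Gamma\big(\Pr[U(x)=0\mid U|_{T\setminus x}]\big)=Q(z).\tag{2}$$

*Proof.* If $U|_{T\setminus x}$ extends to only one vertex, the term is zero. Otherwise its two extensions form an edge $(u,v)$. This event has probability $z_u^2+z_v^2$ and contributes $\min(z_u^2,z_uz_v)$. ∎

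**Lemma 3.2.5.** *Suppose that, on $k$ disjoint blocks of $s$ features each, $\mathcal H$ realizes all $(s+1)^k$ patterns with at most one zero per block. Then $\lambda(ks)\ge k\sqrt s/2$.*

*Proof.* Give each such pattern a product weight. A block contributes the factor $1/\sqrt2$ if it has no zero, and $1/\sqrt{2s}$ if it has one. Give all other vertices weight 0. Then $\|z\|_2=1$, and the edges of each block contribute $\sqrt s/2$ to $Q(z)$. ∎

### 3.3 Deterministic Learner

Fix the buy times of Lemma 3.2.2 for every finite $T$. Given $m$ samples and a new feature $x$, let $T$ be the set of all these features, including $x$. Consider the vertices that agree with the training labels.

- **One vertex:** buy at 0 if it labels $x$ long, and at 1 otherwise.
- **Two vertices:** they form an edge $(u,v)$, and we buy at $\beta_{uv}$.
- **No vertex:** buy at 1.

Take $m+1$ noise-free samples and hold out each in turn. The set $T$ and the true vertex $w$ are the same every time. The first case has loss 0 and the third does not occur. Each edge at $w$ arises at most once, because its feature must be absent from the training set. The total loss is thus at most $3\lambda(T)$. By exchangeability,

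$$\mathbb E[\ell]\le\frac{3\lambda(m+1)}{m+1}.\tag{3}$$

Taking $m=n-1$ proves the upper bound for $\eta=0$.

For $\eta>0$, fix $\theta\in(0,1]$ and replace each buy time $\beta$ by $\max(\beta,\theta)$. This adds at most $\theta$ to the loss and bounds the loss by $1/\theta$. Apply Lemma 3.2.3 with $\alpha=\theta$, $B=1/\theta$ and $\Lambda=3\lambda(n)$.

Finally, replace the resulting random buy time by a median of its distribution given the data and $x$. Both $\ell(\cdot,0)$ and $\ell(\cdot,1)$ are nonnegative and monotone, so this at most doubles the loss. The learner is now deterministic, with expected excess at most

$$4\theta+8\eta/\theta+42\lambda(n)/n.$$

Setting $\theta=\sqrt\eta$ proves the upper bound of Theorem 1. ∎

This learner always buys in $[\theta,1]$. Its ratio is therefore at most $1+1/\theta$ even if the assumptions on the data fail.

### 3.4 Randomized Learners

**The noise term.** This argument follows [1, 2]. Choose $h$ and $x$ with $h(x)=1$. Let the feature always be $x$, and let the season have length $\sqrt\eta/2$ with probability $\eta$ and length 2 otherwise. Lemma 3.2.1(b) gives excess at least $\sqrt\eta/4$.

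**The spectral term.** The adversary would like to tune each short season to the learner's uncertainty at that feature. But such lengths depend on the true predictor, so the training data could reveal it. We instead tune the lengths using only the labels on a random half of the features. We then show that this loses only a constant factor.

*Step 1: the prior.* Let $\lambda=\lambda(n)>0$, choose $T$ and $z$ attaining it, and draw $U$ with law $z^2$. We need a spare point $x_0\in T$ such that the terms of (2) in $T'=T\setminus x_0$ sum to at least $\lambda/2$.

If $|T|\ge2$, let $x_0$ be the point with the smallest term. If $|T|=1$, the graph is a single edge. By nondegeneracy, some two predictors differ at a point $x$ and agree at a point $x_0$. Replace $T$ by $\{x,x_0\}$ and put the same two weights on these two patterns. In both cases $|T'|\le n$.

Let $S$ be a uniformly random subset of $T'$, independent of $U$. For $x\in T'\setminus S$ put

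$$q_x=\Pr[U(x)=0\mid U|_{T\setminus x}],\qquad p_x=\Pr[U(x)=0\mid S,U|_S].$$

Note that $\mathbb E[q_x\mid S,U|_S]=p_x$.

*Step 2: the distribution.* Each feature in $T'$ has probability $1/(2n)$, and $x_0$ has the rest. The season at $x$ has length

$$\begin{cases}2&\text{if }U(x)=1,\\ \sqrt{p_x}/2&\text{if }U(x)=0\text{ and }x\in T'\setminus S,\\ 1/2&\text{otherwise.}\end{cases}$$

This distribution is noise-free. The sampled features are independent of $(S,U)$.

Fix $x\in T'\setminus S$. With probability $\frac1{2n}(1-\frac1{2n})^n\ge\frac1{4n}$, the fresh feature is $x$ and no training feature is $x$. On this event all training lengths are determined by the features, $S$ and $U|_{T\setminus x}$, because $x\notin S$. Given this information and the learner's coins, the fresh season is short with probability $q_x$.

Define

$$m_x=(1-q_x)\min\Big\{\sqrt{p_x},\frac{q_x}{\sqrt{p_x}}\Big\},\qquad M_x=(1-q_x)\max\Big\{\sqrt{p_x},\frac{q_x}{\sqrt{p_x}}\Big\}.$$

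If $p_x=0$, then $q_x=0$, and we set both to 0. By Lemma 3.2.1(b), the conditional excess is at least $m_x/2$. Write $\langle f\rangle=\mathbb E\sum_{x\in T'\setminus S}f_x$. Averaged over $(S,U)$, every learner has excess at least

$$\langle m\rangle/(8n).\tag{4}$$

*Step 3: bounding $\langle m\rangle$.* Let $G(q)=(1-q)\sqrt q$, so that $G\le\Gamma\le\sqrt2\,G$. Each point of $T'$ lies outside $S$ with probability $1/2$, so Step 1 gives

$$\langle G(q)\rangle\ge\frac{\lambda}{4\sqrt2}.$$

Bound the maximum in $M_x$ by a sum and use the concavity of $q(1-q)$:

$$\mathbb E[M_x\mid S,U|_S]\le(1-p_x)\sqrt{p_x}+\frac{p_x(1-p_x)}{\sqrt{p_x}}\le2\Gamma(p_x).$$

The bijection $(S,x)\mapsto(S\cup\{x\},x)$ shows that

$$\langle\Gamma(p)\rangle=\mathbb E_S\sum_{x\in S}\mathbb E_U\,\Gamma\big(\Pr[U(x)=0\mid U|_{S\setminus x}]\big).$$

Lemma 3.2.4, applied on the set $S$, bounds the inner sum by $\lambda(S)\le\lambda$. Hence $\langle M\rangle\le2\lambda$.

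Since $m_xM_x=G(q_x)^2$, the Cauchy–Schwarz inequality gives

$$\langle m\rangle\ge\frac{\langle G(q)\rangle^2}{\langle M\rangle}\ge\frac{\lambda}{64}.$$

Substituting in (4) gives $\lambda/(512n)$. This completes the proof of Theorem 1. ∎

### 3.5 The Three Rates

For later use, we allow any finite label set $Y$ with a subset $Y^*$ of *risky* labels. In ski rental, $Y=\{0,1\}$ and $Y^*=\{1\}$.

A *$k$-fold star of size $s$* consists of $k$ disjoint blocks of $s$ features and a labeling $g$ of their union by risky labels. For every choice of one feature per block, some predictor must disagree with $g$ at the chosen features and agree with $g$ on the rest of the union. The *rank* of $\mathcal H$ is the supremum of the $k$ for which $k$-fold stars of every size exist. It is 0 if there is no such $k\ge1$.

**Theorem 2.** *Let $\mathcal H$ be a nondegenerate binary class with at least two members, and let $r$ be its rank.*

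1. *If $r=0$, then $\lambda(n)$ is bounded. Hence $CR_n(\mathcal H,0)=1+\Theta(1/n)$, with constants depending on $\mathcal H$.*
2. *If $1\le r<\infty$, then $(\frac12-o(1))\sqrt{rn}\le\lambda(n)\le(1+o(1))\sqrt{rn}$. Hence, for $n\ge n_0(\mathcal H)$ and all $\eta\le1/2$,*
$$CR_n(\mathcal H,\eta)=1+\Theta\big(\sqrt{\eta+r/n}\big),$$
*with absolute constants.*
3. *The rank is infinite exactly when the VC dimension is. In that case $\lambda(n)\ge n/2$, and the ratio stays bounded away from 1.*

For a finite $T$, a *line in direction $x$* is a maximal set of at least two vertices that agree off $x$. With binary labels, lines are edges. We use two published results.

**Fact A** [6, 7]. One can choose a *head* in every line so that each vertex is a non-head member of at most $d$ lines. Here $d$ is the VC dimension for binary labels. In general it is the DS dimension, which is finite exactly for PAC-learnable classes.

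**Fact B** [10]. Fix $k,s$ and $c'>0$. For large $n$, every $k$-uniform hypergraph with at most $n$ vertices and at least $c'n^k$ edges contains a complete $k$-partite hypergraph with parts of size $s$.

Call a line *risky* if its head has a risky label in the line's direction.

**Lemma 3.5.1.** *Let $\mathcal H$ have rank at most $r$, let $c>0$, and let $n\ge n_0(\mathcal H,r,c)$. For every $|T|\le n$ and every choice of heads, the risky lines can be split into* trusted *and* doubted *lines so that each vertex heads at most $cn$ doubted lines and is a non-head member of at most $r$ trusted lines.*

*Proof.* Consider the pairs $(e,v)$ in which $v$ is a non-head member of a risky line $e$. All pairs start alive, and a line is alive while one of its pairs is. Repeat the following operations while possible.

1. If a vertex heads between 1 and $cn$ alive lines, declare those lines doubted and kill their pairs.
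2. If a vertex $v$ occurs in between 1 and $r$ alive pairs $(e,v)$, kill those pairs.

Each vertex triggers each operation at most once. If every pair dies, we trust the risky lines that were never doubted, and the lemma follows.

Suppose instead that some pair survives. Then every head of an alive line heads more than $cn$ alive lines, and every vertex in an alive pair is in at least $r+1$ such pairs. Distinct lines through a vertex have distinct directions.

Fix a head $g=u_0$ of an alive line, and walk as follows for $j=1,\dots,r+1$.

- Choose an alive line headed by $u_{j-1}$ whose direction $x_j$ has not yet been used in the walk. There are at least $cn-2r$ choices. Move to a vertex $v_j$ that forms an alive pair with this line.
- If $j\le r$, choose an alive pair $(e,v_j)$ whose direction $x'_j$ is not among $x_1,\dots,x_j$. Move to the head $u_j$ of $e$.

Every $g(x_j)$ is risky. The final vertex disagrees with $g$ at $x_1,\dots,x_{r+1}$. Its other disagreements lie in $\{x'_1,\dots,x'_r\}$, which is disjoint from these points. The walks produce at least $(cn-2r)^{r+1}/(r+1)!$ different sets $\{x_1,\dots,x_{r+1}\}$. Fix one walk for each.

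Let $R$ be a uniformly random subset of $\{x\in T:g(x)\in Y^*\}$. For each walk, $R$ contains every $x_j$ and no $x'_j$ with probability at least $2^{-2r-1}$. So for some $R$, at least $c'n^{r+1}$ sets of size $r+1$ are exactly the disagreement set of a predictor with $g$ inside $R$. Here $c'>0$ depends only on $c$ and $r$.

By the rank assumption, there is an $s$ for which no $(r+1)$-fold star of size $s$ exists. Fact B produces one when $n$ is large, a contradiction. ∎

*Proof of Theorem 2.* Let $d$ be the VC dimension. A $k$-fold star of size 2 shatters $k$ points, so $r\le d$. If $d=\infty$, all stars exist, and Lemma 3.2.5 with $s=1$ gives $\lambda(n)\ge n/2$. This proves part 3.

If $r=0$, there is an $s$ such that every vertex is the long end of fewer than $s$ edges. Then $Q(z)\le s\|z\|_2^2$. Also $\lambda(n)\ge1/2$, since some edge exists. This proves part 1.

For part 2, take an $r$-fold star of size $\lfloor n/r\rfloor+1$ and delete one feature from each block. Lemma 3.2.5 gives the lower bound on $\lambda(n)$.

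For the upper bound, note that $d$ is finite by part 3. Choose heads by Fact A and apply Lemma 3.5.1. Let $\|z\|_2=1$.

*Case 1: edges that are not risky.* Each vertex is the long end of at most $d$ of these. They contribute at most $\sum z_u^2\le d$ to $Q(z)$.

*Case 2: trusted edges.* Each vertex is the long end of at most $n$ and the short end of at most $r$. They contribute at most $(\sum z_u^2)^{1/2}(\sum z_v^2)^{1/2}\le\sqrt{nr}$.

*Case 3: doubted edges.* The same argument gives $\sqrt{cnd}$.

Thus $\lambda(n)\le\sqrt{rn}+\sqrt{cdn}+d$ for large $n$, and $c$ was arbitrary. The statements about ratios follow from Theorem 1. ∎

**Example (boxes and conjunctions).** Suppose the sets predicted long are closed under intersection. The directions of the edges with a given long end are then shattered, so $\lambda(n)\le d$. Lemma 3.2.5 gives $\lambda(n)\ge d/2$ for $n\ge d$. Without noise, and for small $\epsilon$, the sample complexity is $\Theta(d/\epsilon)$.

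**Example (neural networks).** Suppose $\mathcal H$ has $O(n^W)$ patterns on $n$ points. Then $s^r=O((rs)^W)$ for all $s$, so $r\le W$. This applies to a fixed ReLU architecture with $W$ parameters and a thresholded output, by counting sign patterns of polynomials [11]. Without noise, $O(W/\epsilon^2)$ samples therefore suffice for small $\epsilon$, although the VC dimension at depth $L$ can be $\Omega(WL\log(W/L))$ [12]. How small $\epsilon$ must be depends on the architecture, and the threshold may be tiny.

### 3.6 Multiple Experts

**Theorem 3.** *Let $2\le N\le2^n$ and $\eta\le1/2$. Over all classes of at most $N$ binary predictors, the worst value of $CR_n(\mathcal H,\eta)-1$ is, up to absolute constants,*

$$\sqrt\eta+\frac{\sqrt N}{n}\quad\text{if }N\le n,\qquad\qquad\sqrt\eta+\sqrt{\frac{\ln N}{n\ln(en/\ln N)}}\quad\text{if }N>n.$$

*Proof.* The lower bounds use the classes of Lemma 3.2.5. We add one feature on which all predictors agree, to make them nondegenerate.

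*Case 1: $N\le n$.* Two distinct vertices have at most two common neighbors. So at most $3N$ walks of length two start at any vertex, and $\lambda(T)\le\rho/2\le\sqrt{3N}/2$. Lemma 3.2.5 with $k=1$ and $s=N-1$ matches this. Now apply Theorem 1.

*Case 2: $N>n$.* Put $a=(\ln N)/n$ and $L=\ln(e/a)$.

For the lower bound, take $k=\max\{1,\lfloor na/(2L)\rfloor\}$ and $s=\lfloor n/k\rfloor$. If $k=1$, then $s+1\le N$. Otherwise

$$k\ln(s+1)\le k\ln\frac{2n}k\le\frac{na}{2L}\ln\frac{4L}a\le\ln N.$$

So the class has at most $N$ members. Lemma 3.2.5 gives $\lambda(n)/n\ge\sqrt{a/(32L)}$, and Theorem 1 applies.

For the upper bound, a simple rule suffices. Fix $\theta\in(0,1)$, and give each predictor weight $\theta^{j}$, where $j$ is its number of training mistakes. Let $W_0$ and $W_1$ be the total weights predicting short and long at the new feature. Buy at

$$\beta=\min\left\{1,\ \frac{W_0+\theta W_1}{W_1+\theta W_0}\right\}.$$

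Fix $n+1$ samples with label vector $u$. Let $d_h$ be the number of mistakes of $h$ on them, and let $w(u)=\sum_h\theta^{d_h}$. When sample $i$ is held out, the loss is at most $w(u^i)/w(u)$, where $u^i$ is $u$ with label $i$ flipped. With $\pi_h=\theta^{d_h}/w(u)$, these bounds sum to

$$\sum_h\pi_h\big((n+1-d_h)\theta+d_h/\theta\big).$$

Let $d_*=\min_hd_h$. Then $\pi_h\le\theta^{d_h-d_*}$, and the entropy of $\pi$ is at most $\ln N$. Hence $\sum_h\pi_hd_h\le d_*+\ln N/\ln(1/\theta)$. Since $\mathbb E\,d_*\le\eta(n+1)$, the expected excess is at most

$$\theta+\frac\eta\theta+\frac{a}{\theta\ln(1/\theta)}.$$

Take $\theta=\max(\theta_0,\sqrt\eta)$, where $\theta_0=\sqrt{a/(eL)}$. As $\theta_0\le\theta\le1/\sqrt2$, we have

$$\theta\ln(1/\theta)\ge\tfrac12\theta_0\ln(1/\theta_0)\ge\theta_0L/4.$$

The excess is therefore $O(\sqrt\eta+\sqrt{a/L})$. ∎

### 3.7 Other Online Problems

Consider an online minimization problem in which each instance has a positive optimal cost and a correct prediction in a finite set $Y$. This prediction serves as the instance's label. Excess and noise are defined as before. Assume there are $K\ge1$, $\kappa>0$ and $Y^*\subseteq Y$ with the following properties.

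- For each $j\in Y^*$ and $\delta\in(0,1]$, some online algorithm has excess at most $\delta$ when $j$ is correct, and at most $K\delta^{-\kappa}$ otherwise.
- For each $j\notin Y^*$, some online algorithm has excess 0 when $j$ is correct, and at most $K$ otherwise.

For example, the online search framework of [3], which includes multi-option ski rental, has a $(1+\delta)$-consistent and $5(1+1/\delta)$-robust algorithm. On a bounded horizon it satisfies the assumptions with $Y^*=Y$, $K=10$ and $\kappa=1$.

**Theorem 4.** *Under these assumptions, let $\mathcal H\subseteq Y^{\mathcal X}$ have finite DS dimension and rank at most $r$, where $r\ge1$. For $n\ge n_0(\mathcal H,r,\kappa)$ and every $\eta\le1/2$, some randomized learner has expected competitive ratio at most*

$$1+32K\,(\eta+r/n)^{1/(1+\kappa)}$$

*on every distribution of noise at most $\eta$.*

*Proof.* Let $d\ge1$ bound the DS dimension, and put

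$$\delta=(\eta+r/n)^{1/(1+\kappa)},\qquad c=d^{-1/\kappa},\qquad\delta'=\min(1,\delta/c).$$

Then $r\delta^{-\kappa}\le n\delta$. For large $n$, independently of $\eta$, we also have $\delta\le1$ and $d\le n\delta$. For each $|T|\le n$, fix heads by Fact A and split the risky lines by Lemma 3.5.1.

As in Section 3.3, the vertices that agree with the training labels form a line, a single vertex, or the empty set. Follow the prediction of the head, the prediction of the single vertex, or an arbitrary prediction, respectively. Use parameter $\delta'$ on doubted lines, and $\delta$ for all other risky predictions.

Hold out each of at most $n$ noise-free samples in turn. The excesses add up as follows.

| Outcome | Bound on total excess |
|---|---|
| Correct, not on a doubted line | $n\delta$ |
| Correct, on a doubted line | $cn\delta'\le n\delta$ |
| Wrong, on a trusted line | $rK\delta^{-\kappa}\le Kn\delta$ |
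| Wrong, on any other line | $dK(\delta')^{-\kappa}=K\max(d,\delta^{-\kappa})\le Kn\delta$ |

So Lemma 3.2.3 applies with $\alpha=0$, $\Lambda=4Kn\delta$ and $B=K\delta^{-\kappa}$. Since $\eta\le\delta^{1+\kappa}$, it gives excess at most $28K\delta+4K\delta$. ∎

For ski rental, where $K=\kappa=1$, Theorem 2 shows that this bound is tight up to a constant for every class of rank exactly $r$. We do not claim a matching lower bound for other problems.

## 4 Acknowledgments and References

### Acknowledgments

The question comes from [1] and the sampling model from [2]. Several tools are borrowed.

- The hold-out argument is from [6].
- The pair of losses $\beta$ and $1/\beta$ is the exponential loss of AdaBoost [13], whose normalizer $2\sqrt{p(1-p)}$ also appears in Huang's formula. The exponential-weights inequality in Lemma 3.2.3 is from the same paper.
- Balancing such losses by an eigenvector is the Collatz–Wielandt principle, which is also used in quantum adversary bounds [14].
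- Experts indexed by subsets of the data appear in [15, 16], and averaging over late prefixes appears in [17].
- The definition of rank imitates dp-rank from model theory [18].
- The extremal eigenvalue problem behind Theorem 3 is studied, in its two-sided form, in [19].
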